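# The Minimax Sample Complexity of Stochastic Multi-level Compositional Optimization at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A composition of $T$ smooth non-convex maps can be optimized to $\epsilon$-stationarity from $\mathcal O(\epsilon^{-4})$ noisy evaluations, assuming only that the noise has bounded variance. The exponent is optimal, but the known constants are exponential in $T$, and the lower bound they are compared with concerns a single level. We determine the minimax sample complexity up to absolute constants, for every depth, arbitrary level-wise Lipschitz, smoothness and noise constants, and all sufficiently small $\epsilon$. For non-expansive levels with smoothness $L_J$, noise $\sigma$ and initial gap $\Delta$, it is $\Theta(T^3\Delta L_J\sigma^2\epsilon^{-4})$. The upper bound is attained by a single-loop method that applies a second-order momentum filter to each Jacobian. It draws at most $2T$ samples per iteration and needs neither clipping nor bounded function values. The lower bound holds for all randomized algorithms and comes from a new hard instance in which the levels hide information at different length scales.

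## 1 Introduction

We consider the problem
$$
\min_x\ F(x)=f_T\circ\cdots\circ f_1(x),
$$
where each $f_i$ is smooth, possibly non-convex, and observed through unbiased samples of its value and Jacobian. Such objectives arise in risk-averse optimization, meta-learning and the training of graph neural networks. In the last two, the depth $T$ is a design choice and can be large.

Jiang et al. (2026) recently proved that momentum methods find an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-4})$ samples, without average smoothness. Their method MML uses batches of order $\epsilon^{-2}$. Its variant MMLFA replaces the batches by clipping and a bound on the function values. Both match the single-level lower bound of Arjevani et al. (2023) in $\epsilon$. However, for $L_f$-Lipschitz levels with noise $\sigma$, their bounds contain the variance $(\sigma^2+L_f^2)^T$ and tracking constants of order at least $(6L_f^2)^T$. Even for $L_f=1$, this leaves a gap that is exponential in the depth. We therefore ask: *How many samples does a composition require, as a function of its depth and of the constants of its levels?*

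We answer this question for small $\epsilon$. Let $\beta_i$ and $s_i$ be the contributions of level $i$ to the smoothness and to the gradient noise of $F$, as defined in (2). Put two levels in the same group when their ratios $s_i/\beta_i$ lie in the same dyadic interval. Let $B_g$ and $S_g$ be the sums of $\beta_i$ and $s_i$ over group $g$. Then the minimax number of samples is
$$
\Theta\!\left(\frac{\Delta\,\mathcal C}{\epsilon^4}\right),\qquad \mathcal C=\Big(\sum_g (B_gS_g^2)^{2/5}\Big)^{5/2},\tag{1}
$$
where $\Theta$ hides absolute constants only. Our contributions are the following.

- We give a method, LTM, that attains (1) with at most two samples per level and iteration on average. For $L_f=1$, it reduces the dependence on depth from exponential to $T^3$.
- With one sample per level and no knowledge of any constant, LTM keeps the $\mathcal O(\epsilon^{-4})$ rate, and its leading constant is free of both exponential losses above.
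- We prove the lower bound in (1) for all randomized algorithms and every initial gap. Hence the dependence on $T$ and on each problem constant is optimal.

## 2 Related Work

We first review algorithms for multi-level problems, and then lower bounds.

### 2.1 Multi-level Optimization

Yang et al. (2019) obtained rates whose exponent grows with $T$. Chen et al. (2021) reached $\mathcal O(\epsilon^{-4})$ under additional regularity of the sampled maps. Under average smoothness, variance reduction gives $\mathcal O(\epsilon^{-3})$ (Zhang and Xiao, 2021; Jiang et al., 2022). These two works also estimate each Jacobian separately.

Linearized tracking of the inner values is due to Ruszczyński (2021) and Balasubramanian et al. (2022). The latter state a parameter-free, single-sample $\mathcal O(\epsilon^{-4})$ bound under bounded variance, with constants exponential in $T$. Jiang et al. (2026), the work closest to ours, report a gap in that proof and give the guarantees described above. We rely on neither analysis.

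Our method borrows three further ideas. Chayti and Fakhouri (2026) correct the value estimate of one inner map with a momentum estimate of its Jacobian. Normalized momentum steps were analyzed by Cutkosky and Mehta (2020). Our filter is the double exponential moving average of Mulloy (1994), an instance of the twicing of Tukey (1977); a variant appears in the optimizer of Chen et al. (2023). The new point is that this filter makes the lags of levels with different time scales nearly orthogonal.

### 2.2 Lower Bounds

Carmon et al. (2020) introduced randomly rotated chain functions for non-convex problems. Arjevani et al. (2023) revealed each link of the chain only with small probability, which gives $\Omega(\Delta L\sigma^2\epsilon^{-4})$ for one $L$-smooth level. We use both devices, together with a Lipschitz radial term in the spirit of Cutkosky et al. (2023). To combine a large gap with a small Lipschitz constant, we join blocks through a stretched outer chain. Xia and Yuan (2026) use a gap amplification of this kind for zeroth-order problems.

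Zhang and Lan (2020) prove lower bounds for convex nested problems. Chen et al. (2026) study decentralized sums with unequal noise levels, where the arithmetic mean of the standard deviations appears. We know of no earlier lower bound in our setting that captures the depth or the interaction of unequal levels.

## 3 Level-wise Twiced Momentum

This section fixes the model, develops the algorithm and states the upper bounds. All proofs are in the appendix.

### 3.1 Assumptions

Let $f_i:\mathbb R^{d_{i-1}}\to\mathbb R^{d_i}$ with $d_T=1$, and let $\nabla f_i$ be the $d_i\times d_{i-1}$ Jacobian. We identify row and column gradients. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ denote positive absolute constants that may change between lines. All constants in the assumptions are positive.

**Assumption 3.1.** The initial point satisfies $F(x^1)-\inf F\le\Delta$.

**Assumption 3.2.** Each $f_i$ is $\ell_i$-Lipschitz, and $\nabla f_i$ is $L_i$-Lipschitz.

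**Assumption 3.3.** An oracle call at level $i$ and point $u$ draws a fresh independent sample $\xi$. It returns unbiased estimates $f_i(u;\xi)$ and $\nabla f_i(u;\xi)$ with
$$
\mathbb E\|f_i(u;\xi)-f_i(u)\|^2\le\nu_i^2,\qquad \mathbb E\|\nabla f_i(u;\xi)-\nabla f_i(u)\|_F^2\le\sigma_i^2 .
$$

**Remark:** The setting of Jiang et al. (2026) is $\ell_i=L_f$, $L_i=L_J$ and $\nu_i=\sigma_i=\sigma$. They leave the matrix norm implicit. We measure variance in the Frobenius norm, as Balasubramanian et al. (2022) do.

Let $N^\star(\epsilon)$ be the least $N$ for which some randomized algorithm, making at most $N$ calls over all levels, returns $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ on every instance, in every dimension.

With $\Pi_i=\ell_1\cdots\ell_i$ and $\Pi_0=1$, define
$$
\beta_i=\frac{\Pi_T\Pi_{i-1}L_i}{\ell_i},\qquad s_i=\frac{\Pi_T\sigma_i}{\ell_i},\qquad L_F=\sum_{i=1}^T\beta_i .\tag{2}
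$$
By the chain rule, $F$ is $L_F$-smooth. The groups are the non-empty sets $I_g=\{i:2^g\le s_i/\beta_i<2^{g+1}\}$ with $g\in\mathbb Z$. Put $B_g=\sum_{i\in I_g}\beta_i$ and $S_g=\sum_{i\in I_g}s_i$, define $\mathcal C$ by (1), and set
$$
w_g=(B_gS_g^2/\mathcal C)^{1/5},\qquad\text{so that}\qquad\sum_g w_g^2=1 .
$$

**Remark (normalization):** Replace $f_i$ by $u\mapsto f_i(\Pi_{i-1}u)/\Pi_i$. This invertible change makes every level 1-Lipschitz. It divides $F,\Delta,\epsilon,\beta_i,s_i$ by $\Pi_T$ and divides $\nu_i$ by $\Pi_i$. It preserves $\Delta\mathcal C\epsilon^{-4}$, the weights $w_g$, and the iterates $x^k$ of the algorithm below. **All lemmas and proofs therefore assume $\ell_i=1$**, so that $\beta_i=L_i$ and $s_i=\sigma_i$. The theorems hold for general $\ell_i$.

### 3.2 The Proposed Method

A product of $T$ raw Jacobian samples can have exponentially large variance. We therefore average each factor before multiplying. At iteration $k$ we hold $u_0^k=x^k$ and estimates $u_i^k$ of the inner values $y_i^k=f_i\circ\cdots\circ f_1(x^k)$. We call level $i$ at $u_{i-1}^k$ a fixed number $b_i$ of times, and average the answers to get $\hat f_i^k$ and $\hat J_i^k$. Starting from $A_i^0=\bar A_i^0=0$, we update
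$$
A_i^k=(1-\alpha_i)A_i^{k-1}+\alpha_i\hat J_i^k,\qquad \bar A_i^k=(1-\alpha_i)\bar A_i^{k-1}+\alpha_iA_i^k,\qquad M_i^k=2A_i^k-\bar A_i^k .\tag{3}
$$
The matrices $M_i^k$ determine the step. The matrices $A_i^k$ predict how the step moves the inner values:
$$
u_i^{k+1}=(1-\gamma)u_i^k+\gamma\hat f_i^k+A_i^k\cdots A_1^k\,(x^{k+1}-x^k),\qquad 1\le i<T .\tag{4}
$$

> **Algorithm 1: Level-wise Twiced Momentum (LTM)**
>
> **Input:** $K$, $\eta>0$, $\alpha_i\in(0,1]$, integers $b_i\ge1$.
>
> Set $\gamma=K^{-2/3}$ and $u_0^1=x^1$. For $i=1,\dots,T-1$, let $u_i^1$ be one sample of $f_i(u_{i-1}^1)$.
>
> **For** $k=1,\dots,K$:
> 1. Set $u_0^k=x^k$, obtain $\hat f_i^k,\hat J_i^k$ for all $i$, and apply (3).
> 2. Set $z^k=M_T^k\cdots M_1^k$ and $x^{k+1}=x^k-\eta z^k/\|z^k\|$, with $0/0=0$.
> 3. Apply (4).
>
> **Output:** a uniformly random one of $x^1,\dots,x^K$.

For a random sequence $X$, write $[X]=\frac1K\sum_{k=1}^K\mathbb E\|X^k\|$. The leading errors are a variance and a squared lag,
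$$
V=\sum_i\frac{\alpha_is_i^2}{b_i},\qquad \Lambda=\eta^2\sum_{i,j}\frac{\beta_i\beta_j}{\max\{\alpha_i,\alpha_j\}^2}.
$$
For the lower-order errors, let $\alpha=\min_i\alpha_i$, $\nu=\sum_i\nu_i$, and
$$
\rho=\sqrt{TV}+\frac{L_F\eta}{\alpha}+\frac{T}{\sqrt{\alpha K}},\qquad \mu=\frac{TL_F\eta}{\gamma},\qquad \mathcal R=\rho^2+\mu\rho+TL_F\nu K^{-1/3}.
$$

We first show that averaged noise does not compound across levels. Let $\zeta_i^k=\hat J_i^k-\nabla f_i(u_{i-1}^k)$ and $N_i^k=\sum_{t=1}^k\alpha_i(1-\alpha_i)^{k-t}\zeta_i^t$.

**Lemma 3.4.** *If $TV\le1$, then $\mathbb E\prod_{i=1}^T(1+\|N_i^k\|_F)\le1+2\sqrt{TV}$ for every $k$.*

This lets us control all the value estimates at once.

**Lemma 3.5.** *If $\rho\le1$ and $\mu\le1/2$, then $L_F\max_{i<T}[u_i-y_i]\le4\mathcal R$.*

**Remark:** Our parameters give $\mathcal R=\mathcal O(K^{-1/3})$, below the target accuracy $K^{-1/4}$. This is why the value noise does not appear in (1).

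It remains to handle the lag of the Jacobian estimates. The lag of $M_i^k$ is the convolution of the increments of the true Jacobian with the kernel
$$
\psi_i(j)=(1-\alpha_i)^{j+1}\big(1-\alpha_i(j+1)\big),\qquad j\ge0 .
$$

**Lemma 3.6.** *For arbitrary vectors $a_i^t$ with $\|a_i^t\|\le\beta_i\eta$,*
$$
\frac1K\sum_{k=1}^K\Big\|\sum_{i=1}^T\sum_{t=1}^k\psi_i(k-t)a_i^t\Big\|^2\le\Lambda .
$$

**Remark:** With ordinary momentum, the denominator in $\Lambda$ would be $\alpha_i\alpha_j$. Twicing suppresses the cross terms between levels with very different momentum parameters. The lemma is deterministic, so it applies along any trajectory.

**Lemma 3.7.** *If $\rho\le1$ and $\mu\le1/2$, then*
$$
\frac1K\sum_{k=1}^K\mathbb E\min\{1,\|z^k-\nabla F(x^k)\|\}\le\sqrt\Lambda+3\sqrt V+C\mathcal R .
$$

Balancing these terms gives the upper bound. In the next two theorems, $\mathcal O(\cdot)$ hides a factor that depends on $T$ and the problem constants, but not on the dimensions.

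**Theorem 3.8.** *Suppose Assumptions 3.1–3.3 hold. Let $\varepsilon=(\Delta\mathcal C/(TK))^{1/4}$, and for $i\in I_g$ set*
$$
\eta=\frac{\Delta}{\varepsilon K},\qquad \alpha_i=\frac{\eta B_g}{\varepsilon w_g},\qquad b_i=\Big\lceil\frac{Tw_g^2s_i}{S_g}\Big\rceil .
$$
*Then $\sum_ib_i\le2T$, and for all sufficiently large $K$, LTM satisfies*
$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(x^k)\|\le15\Big(\frac{\Delta\mathcal C}{TK}\Big)^{1/4}+\mathcal O(K^{-1/3}).
$$

This tuning uses the problem constants. They are not needed for the optimal exponent.

**Theorem 3.9.** *Suppose Assumptions 3.1–3.3 hold. With $b_i=1$, $\eta=K^{-3/4}$ and $\alpha_i=K^{-1/2}$, LTM satisfies*
$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(x^k)\|\le\frac{\Delta+2L_F+6(\sum_is_i^2)^{1/2}}{K^{1/4}}+\mathcal O(K^{-1/3}).
$$

**Remark:** Neither theorem needs growing batches, clipping or bounded function values. The price relative to MML and MMLFA is memory, since LTM stores two Jacobian-sized matrices per level.

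## 4 A Matching Lower Bound

In Theorem 3.8, group $g$ forgets its Jacobians over a distance $\varepsilon w_g/B_g$. We construct an instance that forces every algorithm to resample the groups at these same scales. It has three parts:

- a *clock* $t$, which must advance from $0$ to $n$;
- a chain of hidden coordinates $y_1,\dots,y_n$, which prevents the clock from skipping;
- hidden *keys* $v_{g,j}$, which can be learned only from the noisy oracles of group $g$.

The next coordinate of the chain becomes visible only when the query contains enough of the keys that are valid at the current time.

Fix smooth functions $a,\chi,\Phi$ on $\mathbb R$ with the following properties.

- $a=0$ on $(-\infty,1]$, $a=1$ on $[2,\infty)$, and $a'>0$ on $(1,2)$.
- $\chi\ge0$, $\chi(r)=0$ for $|r|\ge1$, and $\sum_{j\in\mathbb Z}\chi(r-j)=1$.
- $\Phi(r)=r$ for $|r|\le2$, and $\Phi(r)=0$ for $|r|\ge3$.

Also let $\Psi(r)=a(3/2+r/8)$, and adopt the conventions $y_0=2$ and $y_{n+1}=0$. The first lemma ties the clock to the chain.

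**Lemma 4.1.** *There is an absolute constant $c_0>0$ such that, for every fourth power $n\ge16$, some function $Z:\mathbb R\times\mathbb R^n\to\mathbb R$ has the following properties.*

*(a) $Z(0)-\inf Z\le7n$, $\|\nabla Z\|\le Cn^{3/8}$, and $Z$ is $C$-smooth.*

*(b) $\partial_{y_l}Z\le0$ everywhere, with equality if $|y_l|\le1/2$ or $y_l\ge3n$.*

*(c) If $y_n\le1$ and $\|\nabla Z(t,y)\|<c_0$, then some $l\in\{1,\dots,n\}$ satisfies $|t-l|\le1$, $|y_l|<2$ and $a(y_{l-1})+a(y_{l+1})>3/4$.*

**Remark:** The usual chain has gradients of order $\sqrt n$. Under Assumption 3.2, it would restrict us to $\Delta L_F=\mathcal O(1)$. Any exponent below $1/2$ removes this restriction.

We now add the keys. Let $\tau_g=2w_gL_F/B_g$, and retain only the groups with $\tau_g\ge1$. A discarded group has $w_g<B_g/(2L_F)$, so the retained groups satisfy $\sum_gw_g^2\ge3/4$. For each retained $g$ and $j=0,\dots,n+1$, introduce a coordinate $v_{g,j}$ and put $\chi_{g,j}(t)=\chi(t/\tau_g-j)$. Define
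$$
\begin{aligned}
Y&=\sum_{g,j}w_g^2\,\chi_{g,j}(t)\,\Phi(v_{g,j}/w_g),\qquad Q=\sum_{g,j}w_g^2\,\chi_{g,j}(t)\,a(|v_{g,j}|/w_g),\\
P&=\sum_{l=1}^n\big(1-a(|t-l|)\big)\big(a(y_{l-1})+a(y_{l+1})\big)\Psi(y_l).
\end{aligned}
$$
Here $Y$ has a large gradient when valid keys are missing, $Q$ measures the valid keys that are present, and $P$ advances the chain. For a small absolute constant $\kappa$, let
$$
H=Z+\kappa Y-\kappa^2a(4Q)P,\qquad h_g=\kappa w_g\tau_g\sum_j\chi_{g,j}(t)\,\Phi(v_{g,j}/\tau_g),\qquad W=H-\sum_gh_g .
$$
These are functions of $t$ and $\omega=(y,v)$. The slowly varying part $h_g$ will be assigned to group $g$ and observed rarely. The remainder $W$ will be shared by all levels and observed exactly.

**Lemma 4.2.** *For suitable absolute constants $\kappa,c_1>0$, the following hold.*

*(a) $H(0)-\inf H\le Cn$. Both $H$ and $W$ are $C$-smooth and $C(n^{3/8}+\sqrt T)$-Lipschitz. The function $\langle\nabla_\omega H,\omega\rangle$ is bounded below.*

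*(b) $|h_g|\le Cw_g\tau_g$, $\|\nabla h_g\|\le Cw_g$, and $h_g$ is $(CB_g/L_F)$-smooth.*

*(c) If $y_n\le1$, then $\|\nabla H\|\ge c_1$.*

We must also check that observing $W$ exactly does not reveal too much. Let $\mathcal S$ be a set of pairs $(g,j)$. Call an index $l$ *open* if
$$
\sum_{(g,j)\in\mathcal S}w_g^2\chi_{g,j}(t)>\tfrac14\qquad\text{for some $t$ with }|t-l|<2 .
$$
Let $r(\mathcal S)$ be the largest $r\in\{0,\dots,n\}$ such that $1,\dots,r$ are all open. The keys in $\mathcal S$ and the coordinates $y_1,\dots,y_{r(\mathcal S)}$ are *known*. All other coordinates of $\omega$ are *unknown*.

**Lemma 4.3.** *Let $\delta=\frac12\min_gw_g$. On the open set where all unknown coordinates have absolute value below $\delta$, the function $W$ does not depend on them. Moreover, $r(\mathcal S)=n$ implies $\sum_{(g,j)\in\mathcal S}w_g^2\tau_g\ge n/28$.*

Rotating this function at random and distributing it over the levels gives the lower bound in our main theorem.

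**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. For every $T\ge1$ and every choice of constants in Assumptions 3.1–3.3, there is $\epsilon_0>0$ such that*
$$
c\,\frac{\Delta\,\mathcal C}{\epsilon^4}\ \le\ N^\star(\epsilon)\ \le\ C\,\frac{\Delta\,\mathcal C}{\epsilon^4}\qquad\text{for all }0<\epsilon\le\epsilon_0 .
$$

**Remark:** If $T$ levels share the constants $(\beta,s)$, then $\mathcal C=T^3\beta s^2$. If they share only the product $\beta s^2$ and lie in distinct groups, then $\mathcal C=T^{5/2}\beta s^2$.

**Remark:** Some restriction on $\epsilon$ is necessary, since $\mathcal C\to0$ as the noise vanishes. In our proof, $1/\epsilon_0$ is polynomial in $T$, in $\Pi_T,\Delta,\beta_i,s_i,\nu_i/\Pi_i$, and in their reciprocals. When all constants in the assumptions equal one, $\epsilon_0=cT^{-7}$ suffices. We have not optimized this threshold.

Finally, we specialize to the setting of Jiang et al. (2026).

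**Corollary 4.5.** *Let $\ell_i=L_f$, $L_i=L_J$ and $\nu_i=\sigma_i=\sigma$, and put $T_{\rm eff}=\sum_{j=0}^{T-1}\min\{L_f,1/L_f\}^j$. For $\epsilon\le\epsilon_0$, with absolute constants,*
$$
N^\star(\epsilon)=\Theta\big(T_{\rm eff}^2\,\Delta L_F\,\sigma^2L_f^{2T-2}\,\epsilon^{-4}\big).
$$
*In particular, $N^\star(\epsilon)=\Theta(T^3\Delta L_J\sigma^2\epsilon^{-4})$ when $L_f=1$.*

**Remark:** The variance $(\sigma^2+L_f^2)^T$ is replaced by $\sigma^2L_f^{2T-2}$, and the tracking constants disappear. For fixed $L_f\ne1$, the factor $T_{\rm eff}$ is bounded. The whole composition then costs as much as one $L_F$-smooth level with noise $\sigma L_f^{T-1}$.

## 5 Conclusion

We determined the high-accuracy sample complexity of smooth multi-level optimization under bounded variance, up to absolute constants. It depends on how smoothness and noise are distributed over the levels, and it is cubic in the depth for identical non-expansive levels. A single-loop momentum method attains it. The exact lower-order terms remain open, as does attaining the same bound without storing Jacobians.

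## A Proof of Lemma 3.4

Condition on the history before the calls of iteration $t$. Then $\zeta_1^t,\dots,\zeta_T^t$ are independent and centered, with $\mathbb E\|\zeta_i^t\|_F^2\le s_i^2/b_i$. Fix $k$, and for $0\le t\le k$ put
$$
X_i^t=\sum_{j=1}^t\alpha_i(1-\alpha_i)^{k-j}\zeta_i^j,\qquad v_i^t=\frac{s_i^2}{b_i}\sum_{j=t+1}^k\alpha_i^2(1-\alpha_i)^{2(k-j)} .
$$
The conditional mean of $\|X_i^t\|_F^2+v_i^t$ is at most $\|X_i^{t-1}\|_F^2+v_i^{t-1}$. By Jensen's inequality and conditional independence, $\prod_i\big(1+(\|X_i^t\|_F^2+v_i^t)^{1/2}\big)$ is a supermartingale in $t$. Since $X_i^k=N_i^k$ and $v_i^0\le\alpha_is_i^2/b_i$,
$$
\mathbb E\prod_i(1+\|N_i^k\|_F)\le\prod_i\Big(1+\sqrt{v_i^0}\Big)\le e^{\sqrt{TV}}\le1+2\sqrt{TV}.\qquad\square
$$

## B Proof of Lemma 3.5

Let $y_0^k=x^k$, and write
$$
e_i^k=u_i^k-y_i^k,\qquad J_i^k=\nabla f_i(y_{i-1}^k),\qquad D_i^k=\nabla f_i(u_{i-1}^k)-J_i^k .
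$$
Then $\hat J_i=J_i+D_i+\zeta_i$. Since the levels are 1-Lipschitz and the steps have length at most $\eta$,
$$
\|J_i^k\|\le1,\qquad\|J_i^{k+1}-J_i^k\|\le\beta_i\eta,\qquad\|D_i^k\|\le\min\{2,\beta_i\|e_{i-1}^k\|\}.\tag{5}
$$
Let $\mathsf A_i$ be the operator $(\mathsf A_iX)^k=\sum_{t=1}^k\alpha_i(1-\alpha_i)^{k-t}X^t$. It satisfies $[\mathsf A_iX]\le[X]$. With $J_i^0=0$, summation by parts gives
$$
\|J_i^k-(\mathsf A_iJ_i)^k\|=\Big\|\sum_{t=1}^k(1-\alpha_i)^{k-t+1}(J_i^t-J_i^{t-1})\Big\|\le(1-\alpha)^k+\frac{\beta_i\eta}{\alpha}.
$$
We have $A_j=\mathsf A_j(J_j+D_j)+N_j$, and the first summand has norm at most one. Expanding in the $N_j$ and telescoping the remaining product, we get
$$
\|A_i^k\cdots A_1^k-J_i^k\cdots J_1^k\|\le\prod_j(1+\|N_j^k\|)-1+\sum_j\|(\mathsf A_jD_j)^k\|+T(1-\alpha)^k+\frac{L_F\eta}{\alpha}.
$$

Let $E=\max_{i<T}[e_i]$ and $\delta_i^k=A_i^k\cdots A_1^k(x^{k+1}-x^k)-(y_i^{k+1}-y_i^k)$. The map $f_i\circ\cdots\circ f_1$ is $L_F$-smooth. Lemma 3.4 and $\rho\le1$ therefore give
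$$
[\delta_i]\le\eta\Big(2\sqrt{TV}+L_FE+\frac T{\alpha K}+\frac{L_F\eta}\alpha+\frac{L_F\eta}2\Big)\le\eta(L_FE+2\rho).
$$
The bound $\|D_j^k\|\le2$ shows in the same way that $[\delta_i]$ is finite.

Next, (4) can be rewritten as
$$
e_i^{k+1}=(1-\gamma)e_i^k+\gamma\big(f_i(u_{i-1}^k)-f_i(y_{i-1}^k)\big)+\gamma\big(\hat f_i^k-f_i(u_{i-1}^k)\big)+\delta_i^k .
$$
We unroll this recursion. The initial error satisfies $\mathbb E\|e_i^1\|\le\nu$, and the noise terms form a martingale sum with second moment at most $\gamma\nu_i^2$. Hence
$$
[e_i]\le\frac{\nu}{\gamma K}+[e_{i-1}]+\sqrt\gamma\,\nu_i+\frac{[\delta_i]}{\gamma}.
$$
As $e_0=0$, it follows that $E$ is finite and that
$$
L_FE\le2TL_F\nu K^{-1/3}+\mu(L_FE+2\rho).
$$
Since $\mu\le1/2$, we conclude that $L_FE\le4\mathcal R$. $\square$

## C Proof of Lemma 3.6

The generating function of $\psi_i$ is
$$
\hat\psi_i(z)=\sum_{j\ge0}\psi_i(j)z^j=\frac{(1-\alpha_i)^2(1-z)}{(1-(1-\alpha_i)z)^2}.\tag{6}
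$$
For $|z|=1$ we have $|1-(1-\alpha_i)z|^2=\alpha_i^2+(1-\alpha_i)|1-z|^2$. Therefore
$$
|\hat\psi_i(z)|\le\min\Big\{\frac{|1-z|}{\alpha_i^2},\frac1{|1-z|}\Big\},\qquad\text{and so}\qquad|\hat\psi_i(z)\hat\psi_j(z)|\le\frac1{\max\{\alpha_i,\alpha_j\}^2}.
$$
Extend each $a_i$ by zero outside $\{1,\dots,K\}$, so that its $\ell_2$ norm is at most $\sqrt K\beta_i\eta$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$
|\langle\psi_i*a_i,\psi_j*a_j\rangle_{\ell_2(\mathbb Z)}|\le\frac{K\eta^2\beta_i\beta_j}{\max\{\alpha_i,\alpha_j\}^2}.
$$
Summing over $i$ and $j$ proves the lemma. $\square$

## D Proof of Lemma 3.7

We keep the notation of Appendix B. Let $\mathsf H_i=2\mathsf A_i-\mathsf A_i^2$, so that
$$
M_i-J_i=\mathsf H_iD_i+\mathsf H_i\zeta_i-(I-\mathsf A_i)^2J_i .
$$
The kernel of $\mathsf H_i$ is $\phi_i(j)=\alpha_i(1-\alpha_i)^j(2-\alpha_i(j+1))$. Young's convolution inequality and the explicit formulas give
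$$
\|\phi_i\|_1\le3,\qquad\|\phi_i\|_2\le3\sqrt{\alpha_i},\qquad|\phi_i(j)|\le C\alpha_ie^{-\alpha_ij/2},\qquad|\psi_i(j)|\le Ce^{-\alpha_ij/2}.\tag{7}
$$
The generating function of $I-\mathsf A_i$ is $(1-\alpha_i)(1-z)/(1-(1-\alpha_i)z)$. Comparing with (6), we find
$$
\big((I-\mathsf A_i)^2J_i\big)^k=\sum_{t=1}^k\psi_i(k-t)(J_i^t-J_i^{t-1}).\tag{8}
$$
Define $G_1^k=\sum_i\|(\mathsf H_iD_i)^k\|$ and $G_2^k=\sum_i\big(\|(\mathsf H_i\zeta_i)^k\|+\|((I-\mathsf A_i)^2J_i)^k\|\big)$. By Lemma 3.5, (5), (7) and (8),
$$
[G_1]\le3L_FE\le12\mathcal R,\qquad[G_2^2]\le C\Big(TV+\frac{T^2}{\alpha K}+\frac{L_F^2\eta^2}{\alpha^2}\Big)\le C\rho^2 .
$$

**Linearization.** Let $\mathcal L_i^k(X)=J_T^k\cdots J_{i+1}^k\,X\,J_{i-1}^k\cdots J_1^k$. This vector-valued linear map is determined before the calls of iteration $k$. By (5),
$$
\|\mathcal L_i^k(X)\|\le\|X\|,\qquad\|(\mathcal L_i^k-\mathcal L_i^t)(X)\|\le L_F\eta\,|k-t|\,\|X\|.\tag{9}
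$$
Let $G=G_1^k+G_2^k$, and expand $z^k$ in the differences $M_i^k-J_i^k$. If $G\le1$, the terms of degree at least two have total norm at most $e^G-1-G\le G^2$. Also $\min\{1,G^2\}\le2G_1^k+2(G_2^k)^2$. Whether or not $G\le1$, it follows that
$$
\min\{1,\|z^k-\nabla F(x^k)\|\}\le\Big\|\sum_i\mathcal L_i^k\big((\mathsf H_i\zeta_i)^k\big)\Big\|+\Big\|\sum_i\mathcal L_i^k\big(((I-\mathsf A_i)^2J_i)^k\big)\Big\|+3G_1^k+2(G_2^k)^2 .
$$

**The noise term.** The first sum equals
$$
\sum_i\sum_{t\le k}\phi_i(k-t)\mathcal L_i^t(\zeta_i^t)+\sum_i\sum_{r=2}^k(\mathcal L_i^r-\mathcal L_i^{r-1})\Big(\sum_{t<r}\phi_i(k-t)\zeta_i^t\Big).
$$
The summands of the first part are orthogonal in $L^2$, so its expected norm is at most $3\sqrt V$. By (7) and (9), the expected norm of the second part is at most
$$
CL_F\eta\sum_i\sqrt{\alpha_is_i^2/b_i}\,\sum_{r\le k}e^{-\alpha_i(k-r)/2}\le C\frac{L_F\eta}\alpha\sqrt{TV}\le C\rho^2 .
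$$

**The lag term.** Insert (8) into the second sum. The terms with $t=1$ have time average at most $CT/(\alpha K)\le C\rho^2$. In the other terms, replace $\mathcal L_i^k$ by $\mathcal L_i^t$. This changes the sum by at most
$$
\sum_iL_F\beta_i\eta^2\sum_{j\ge0}j\,|\psi_i(j)|\le C(L_F\eta/\alpha)^2\le C\rho^2 .
$$
What remains is the sum in Lemma 3.6, with $a_i^1=0$ and $a_i^t=\mathcal L_i^t(J_i^t-J_i^{t-1})$ for $t\ge2$. On every sample path, the time average of its norm is at most $\sqrt\Lambda$. Adding these bounds completes the proof. $\square$

## E Proof of Theorem 3.8

For any vectors $p,z$ with $\|p\|\le1$, we have $\langle p,z/\|z\|\rangle\ge\|p\|-2\min\{1,\|z-p\|\}$. Use this with $p=\nabla F(x^k)$ in the descent inequality for $F$, and sum over $k$. Since $L_F\eta\le\mu\rho$, Lemma 3.7 yields
$$
[\nabla F(x)]\le\frac\Delta{\eta K}+2\sqrt\Lambda+6\sqrt V+C\mathcal R\qquad\text{if }\rho\le1,\ \mu\le\tfrac12 .\tag{10}
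$$
The chosen $\eta$ and $\alpha_i$ are constant multiples of $K^{-3/4}$ and $K^{-1/2}$. Hence $\rho=\mathcal O(K^{-1/4})$, $\mu=\mathcal O(K^{-1/12})$ and $\mathcal R=\mathcal O(K^{-1/3})$. For large $K$, we have $\alpha_i\le1$ and (10) applies.

Clearly $\sum_ib_i\le T\sum_gw_g^2+T=2T$ and $\Delta/(\eta K)=\varepsilon$. Using $B_gS_g^2=\mathcal Cw_g^5$, we also get
$$
V\le\frac{\eta}{\varepsilon T}\sum_g\frac{B_gS_g^2}{w_g^3}=\frac{\eta\,\mathcal C}{\varepsilon T}=\varepsilon^2 .
$$

To bound $\Lambda$, put $r_g=w_g/B_g$. For two groups $g,g'$, let $p=\log_2(w_g/w_{g'})$ and $q=\log_2(r_g/r_{g'})$. This pair contributes to $\Lambda$ the amount
$$
\varepsilon^2B_gB_{g'}\min\{r_g,r_{g'}\}^2=\varepsilon^2\max\{w_g,w_{g'}\}^2\,2^{-|p|-|q|}.
$$
Now $w_g^2r_g^3=(S_g/B_g)^2/\mathcal C$ and $S_g/B_g\in[2^g,2^{g+1})$. Thus
$$
|p|+|q|\ge\tfrac13|2p+3q|\ge\tfrac23(|g-g'|-1),
$$
and so
$$
\Lambda\le2\varepsilon^2\sum_gw_g^2\sum_{j\in\mathbb Z}2^{-\frac23(|j|-1)}\le16\varepsilon^2 .
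$$
The first three terms of (10) therefore sum to at most $15\varepsilon$. $\square$

## F Proof of Theorem 3.9

Here $\sqrt\Lambda=L_FK^{-1/4}$ and $V=K^{-1/2}\sum_is_i^2$. The orders of $\rho,\mu,\mathcal R$ are those in Appendix E, so (10) gives the claim for large $K$. For the remaining bounded range of $K$, use $\|\nabla F\|\le1$. $\square$

## G Proof of Lemma 4.1

**Construction.** Write $n=M^4$ and $m=M^3$. Split the indices into $M$ blocks $\mathcal K_b=\{(b-1)m+1,\dots,bm\}$. Let $X_l(t)=\int_{-\infty}^t\chi(r-l)\,dr\in[0,1]$. Define $\Omega$ by
$$
\Omega(0)=0,\qquad\Omega'(t)=\sum_{l\ge1}\chi(t-l)-\sum_{l\le0}\chi(t-l).
$$
Then $|\Omega'|\le1$, with $\Omega'=-1$ for $t\le0$ and $\Omega'=1$ for $t\ge1$. In particular $\Omega\ge-1$. Put
$$
Z_b=\Omega(t-(b-1)m)-\sum_{l\in\mathcal K_b}(1+2X_l(t))\,a(y_l)-4(b-1)m .
$$
The sum lies in $[0,3m]$. Hence $Z_b\ge-4n$ and $0\le Z_b-Z_{b+1}\le8m$.

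Let $\theta_0=1$, $\theta_M=0$, and $\theta_b=\prod_{j=1}^ba(y_{jm}/m)$ for $0<b<M$. Form the convex combination
$$
\bar Z=\sum_{b=1}^M(\theta_{b-1}-\theta_b)Z_b=Z_1-\sum_{b=1}^{M-1}\theta_b(Z_b-Z_{b+1}).\tag{11}
$$
Let $\Gamma(r)=\int_0^ra(2p)\big(1-a(p-2m+1)\big)\,dp$. Then $0\le\Gamma\le3m$, $\Gamma'=1$ on $[1,2m]$, and $\Gamma'=0$ outside $(1/2,2m+1)$. Finally, set
$$
Z=\bar Z-\sum_{b=1}^{M-1}\Gamma(y_{bm})+\Big(1+\sum_{l=1}^n\min\{y_l+\tfrac12,0\}^2\Big)^{1/2}.
$$

**(a)** We have $Z(0)=1$ and $Z\ge1-7n$. The last term of $Z$ is 1-Lipschitz and 1-smooth. The middle term is $\sqrt M$-Lipschitz and $C$-smooth.

For $\bar Z$, let primes denote derivatives along a unit direction. At any $t$, at most two of the $X_l$ have non-zero derivatives. Therefore
$$
|Z_b'|\le C\sqrt m,\qquad|Z_b''|\le C,\qquad|\theta_b'|\le C\sqrt M/m,\qquad|\theta_b''|\le CM/m^2 .
$$
Differentiate (11). The terms in which no derivative falls on a $\theta_b$ form a convex combination, so
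$$
|\bar Z'|\le C(\sqrt m+M^{3/2})\le Cn^{3/8},\qquad|\bar Z''|\le C\Big(1+\frac{M^{3/2}}{\sqrt m}+\frac{M^2}m\Big)\le C .
$$

**(b)** By (11), $\bar Z$ is non-decreasing in each $Z_b$ and non-increasing in each $\theta_b$. Thus every contribution to $\partial_{y_l}Z$, whether through a $Z_b$, a $\theta_b$, $\Gamma$ or the last term, is non-positive. Each vanishes when $|y_l|\le1/2$ or $y_l\ge3n$.

**(c)** Let $c_0$ be the smaller of $1/3$ and $\min\{a'(r):1/4\le a(r)\le3/4\}$. Suppose that $y_n\le1$ and $\|\nabla Z\|<c_0$. The contributions in (b) cannot cancel. If some $y_l\le-1$, the last term alone would give $\|\nabla Z\|\ge1/\sqrt5$. So all $y_l>-1$.

Let $b\ge1$ be the first index with $y_{bm}<2m$. If $y_{bm}>1$, then $b<M$ and $\Gamma'(y_{bm})=1$, which is impossible. Hence $y_{bm}\le1$, $\theta_{b-1}=1$ and $\theta_b=0$. For $l\in\mathcal K_b$ we then have $|\partial_{y_l}Z|\ge a'(y_l)$, so $a(y_l)\notin[1/4,3/4]$. Moreover,
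$$
\partial_tZ=\partial_tZ_b=\sum_{l\in\mathbb Z}\chi(t-l)(1-2a_l),
$$
where $a_l=1$ for $l\le(b-1)m$, $a_l=a(y_l)$ for $l\in\mathcal K_b$, and $a_l=0$ for $l>bm$.

Let $k=\lfloor t\rfloor$. The last sum is a convex combination of $1-2a_k$ and $1-2a_{k+1}$, both of absolute value above $1/2$. Since $|\partial_tZ|<1/3$, they have opposite signs. As $a_{bm}=0$, this forces $(b-1)m\le k<bm$. As $y_{(b-1)m}\ge2$, we have $a_k=a(y_k)$ and $a_{k+1}=a(y_{k+1})$. One of these is below $1/4$ and the other is above $3/4$. Take $l$ to be the index of the smaller one. $\square$

## H Proof of Lemma 4.2

At any $t$, at most two of the $\chi_{g,j}$ in each group have a non-zero value or derivative. Since $\tau_g\ge1$ and $\sum_gw_g^2\le1$, the following hold for both $Y$ and $Q$:

- the value and the first two $t$-derivatives are at most $C\sum_gw_g^2\le C$ in absolute value;
- the $v$-gradient and its $t$-derivative have squared norm at most $C\sum_gw_g^2\le C$;
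- the $v$-Hessian is diagonal, with entries bounded by $C$.

At most four terms of $P$ are active at any $t$. So $Y$ and $a(4Q)P$ have values, gradients and Hessians bounded by an absolute constant.

**(b)** We have $h_g=\kappa w_g\tau_g\,\tilde h(t/\tau_g,v_g/\tau_g)$, where $\tilde h(t,v)=\sum_j\chi(t-j)\Phi(v_j)$ has bounded value, gradient and Hessian. Since $w_g/\tau_g=B_g/(2L_F)$, the claims follow.

**(a)** The gap, smoothness and Lipschitz bounds follow from Lemma 4.1, the bounds above, and the facts $\sum_gB_g\le L_F$ and $\sum_gw_g\le\sqrt T$. The function $P$ is non-decreasing in each $y_l$. Hence $\partial_{y_l}H$ is bounded and non-positive, and it vanishes for $y_l\ge3n$. Likewise, $\partial_{v_{g,j}}H$ is bounded and vanishes for $|v_{g,j}|\ge3$. Thus each term of $\langle\nabla_\omega H,\omega\rangle$ is bounded below.

**(c)** If $\|\nabla Z\|\ge c_0$, then $\|\nabla H\|\ge c_0-C\kappa$. Otherwise, take $l$ from Lemma 4.1(c). Then $t\in[0,n+1]$, so $\sum_j\chi_{g,j}(t)=1$ for every retained $g$. There are two cases.

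If $Q\ge1/2$, then $a(4Q)=1$. All contributions to $\partial_{y_l}H$ are non-positive, so the $l$-th term of $P$ gives
$$
|\partial_{y_l}H|\ge\tfrac34\kappa^2\min_{[-2,2]}\Psi'>0 .
$$

If $Q<1/2$, let $\mathcal J$ be the set of pairs with $\chi_{g,j}(t)>0$ and $|v_{g,j}|<2w_g$. For these pairs, $\partial_{v_{g,j}}Y=w_g\chi_{g,j}(t)$. Since $\sum_{\mathcal J}w_g^2\le2$, the Cauchy–Schwarz inequality gives
$$
\tfrac14<\tfrac34-Q\le\sum_{(g,j)\in\mathcal J}w_g^2\chi_{g,j}(t)\le\sqrt2\,\|\nabla_vY\| .
$$
Hence $\|\nabla_vH\|\ge\kappa/6-C\kappa^2$.

For a small absolute $\kappa$, all three lower bounds are positive absolute constants. $\square$

## I Proof of Lemma 4.3

Let $r=r(\mathcal S)$, and work on the stated open set. By Lemma 4.1(b), $Z$ does not depend on the unknown coordinates. For an unknown key, the corresponding terms of $\kappa Y$ and $h_g$ both equal $\kappa w_g\chi_{g,j}(t)v_{g,j}$, so they cancel in $W$. The corresponding term of $Q$ vanishes, which also shows that $Q\le\sum_{\mathcal S}w_g^2\chi_{g,j}(t)$.

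It remains to consider $a(4Q)P$. The terms of $P$ with $l\le r$ involve unknown coordinates only through $a(y_{r+1})=0$. The terms with $l\ge r+2$ vanish. The term $l=r+1$ vanishes unless $|t-l|<2$. In that case $Q\le1/4$, because $r+1$ is not open, and so $a(4Q)=0$. This proves the first claim.

If $r=n$, choose for each $l$ a time $t_l$ witnessing that $l$ is open. The inequality $\chi_{g,j}(t_l)>0$ requires $|l-j\tau_g|<\tau_g+2$. This holds for at most $2\tau_g+5\le7\tau_g$ indices $l$. Summing over $l$ gives $n/4\le7\sum_{\mathcal S}w_g^2\tau_g$. $\square$

## J Proof of Theorem 4.4

For the upper bound, apply Theorem 3.8 with $K=\lceil30^4\Delta\mathcal C/(T\epsilon^4)\rceil$. The error is at most $\epsilon/2+\mathcal O(\epsilon^{4/3})$, which is at most $\epsilon$ for small $\epsilon$. The number of calls is at most $3TK$.

For the lower bound, set
$$
\varepsilon=\frac{16\epsilon}{c_1},\qquad\lambda=\frac{C_1\varepsilon}{L_F},\qquad p_g=\frac{C_2\varepsilon^2w_g^2}{S_g^2},
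$$
and let $n$ be the largest fourth power not exceeding $\Delta/(C_3\lambda\varepsilon)$. Here $C_1,C_2,C_3$ are sufficiently large absolute constants. For small $\epsilon$, we have $p_g\le1$, $n\ge16$ and $n\ge c\Delta L_F/\varepsilon^2$. Fix an algorithm that makes $N$ calls.

**Step 1: hiding the coordinates.** Let $D$ be the dimension of $\omega$, and let $U\in\mathbb R^{d\times D}$ have orthonormal columns. Let $G=C(n^{3/8}+\sqrt T)$ be a Lipschitz constant of both $H$ and $W$, with $G\ge3c_1$. For $z\in\mathbb R^d$ and $R\ge\max\{G,\max_g\tau_g\}$, define
$$
\pi(z)=\frac{Rz}{\|z\|}\int_0^{\|z\|/R}(1-a(r))\,dr,\qquad\Xi(z)=2G\sqrt{R^2+\|z\|^2}.
$$
The map $\pi$ is the identity for $\|z\|\le R$. It is 1-Lipschitz and bounded by $2R$, and its Jacobian is $(C/R)$-Lipschitz.

For a function $h(t,\omega)$, write $h^U(t,z)=h(t,U^\top\pi(z))$. Then $W^U+\Xi$ is $3G$-Lipschitz and $C$-smooth, and $h_g^U$ satisfies the bounds of Lemma 4.2(b). Since $\Xi$ is minimal at zero, the gap of $H^U+\Xi$ at the origin is at most $Cn$.

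If $\|z\|\ge R$, then $\|\nabla(H^U+\Xi)\|\ge(\sqrt2-1)G\ge c_1$. If $\|z\|<R$, then $\nabla\Xi=\vartheta z$ with $0<\vartheta\le2G/R$, and so
$$
\|\nabla(H^U+\Xi)\|^2\ge\|\nabla H\|^2+2\vartheta\langle\nabla_\omega H,\omega\rangle\qquad\text{at }\omega=U^\top z .
$$
By Lemma 4.2(a) and (c), we can fix $R$, independently of $d$ and $U$, such that
$$
\|\nabla(H^U+\Xi)(t,z)\|\ge c_1/2\quad\text{whenever the $y_n$-coordinate of $U^\top\pi(z)$ is at most }1.\tag{12}
$$

**Step 2: the levels and their oracles.** Let the decision variable be $x\in\mathbb R^{1+d}$, with $x^1=0$. For $i\in I_g$ and $\xi\sim\mathrm{Bernoulli}(p_g)$, put
$$
q_i(x;\xi)=\lambda\varepsilon\Big(\frac{\beta_i}{L_F}(W^U+\Xi)+\frac{\xi}{p_g}\,\frac{\beta_i}{B_g}\,h_g^U\Big)(x/\lambda).
$$
The second term is omitted if $g$ was discarded. Let $q_i(x)=\mathbb E_\xi q_i(x;\xi)$. By the definition of the groups, $\beta_i/B_g\le2s_i/S_g$. We obtain four bounds.

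- The smoothness of $q_i$ is at most $C\varepsilon\beta_i/(\lambda L_F)\le\beta_i/2$.
- The variance of $\nabla q_i(x;\xi)$ is at most $C\varepsilon^2w_g^2s_i^2/(p_gS_g^2)\le s_i^2$.
- The variance of $q_i(x;\xi)$ is at most $C\lambda^2\tau_g^2s_i^2$, which is at most $\nu_i^2$ for small $\epsilon$.
- The Lipschitz constant of $q_i$ is at most $C\varepsilon G\le C\big((\Delta L_F)^{3/8}\varepsilon^{1/4}+\sqrt T\varepsilon\big)$, which is at most $1/(2T)$ for small $\epsilon$.

With $\theta=2^{-1/T}$ and a scalar $r$, define
$$
f_i(x,r;\xi)=\theta\big(x,\ r+\theta^{i-1}q_i(\theta^{1-i}x;\xi)\big).
$$
At level $1$ the input $r$ is absent and read as zero. At level $T$ only the last output coordinate is kept. The oracle returns the value and the Jacobian of this sampled map.

The mean map $f_i$ has Lipschitz constant at most $\theta(1+\frac1{2T})\le1$. It is $\beta_i$-smooth because $\theta^{1-i}\le2$, and it inherits the two variance bounds. By induction on the levels,
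$$
F(x)=\theta^T\sum_iq_i(x)=\tfrac12\lambda\varepsilon\,(H^U+\Xi)(x/\lambda).
$$
Its gap is at most $C\lambda\varepsilon n\le\Delta$. So Assumptions 3.1–3.3 hold for every $U$. Whenever $x/\lambda$ satisfies the condition in (12), we have $\|\nabla F(x)\|\ge\varepsilon c_1/4=4\epsilon$.

**Step 3: an idealized run.** Draw $U$ uniformly at random. Each call evaluates the functions of Step 1 at one point $(t,z)$, which is determined by the query. Consider a modified oracle that maintains a set $\mathcal S$, initially empty, and answers a call to group $g$ as follows.

1. It draws $\xi$. If $g$ is retained and $\xi=1$, it adds to $\mathcal S$ the at most two pairs $(g,j)$ with $|t/\tau_g-j|<1$.
2. It answers as the true oracle would, but with the columns of $U$ for the unknown coordinates replaced by zero.

In this run, each query and each choice of newly known coordinates depends only on the algorithm's seed, the coins $\xi$, and the columns already known. By induction, given this information, the unknown columns form a uniformly random orthonormal frame orthogonal to the known ones. Thus, for the next query or the final output, each unknown column $U_j$ satisfies
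$$
\mathbb E\langle U_j,\pi(z)\rangle^2\le\frac{4R^2}{d-D}.
$$
Take $d\ge D+16(N+1)DR^2/\delta^2$. By Markov's inequality and a union bound, with probability at least $3/4$ all these inner products have absolute value below $\delta$.

On this event, the modified and true oracles give the same answers. For $W^U$, this follows from Lemma 4.3, which applies in a neighborhood of the query. The term $h_g^U$ is absent when $\xi=0$. When $\xi=1$, its value and gradient involve only the keys just placed in $\mathcal S$. Hence the two runs coincide.

**Step 4: counting keys.** In the idealized run, a call to a retained group $g$ increases $\sum_{\mathcal S}w_g^2\tau_g$ in conditional expectation by at most
$$
2p_gw_g^2\tau_g=\frac{4C_2\varepsilon^2L_Fw_g^5}{B_gS_g^2}=\frac{4C_2\varepsilon^2L_F}{\mathcal C}.
$$
This bound does not depend on $g$, and calls to discarded groups add nothing. By Lemma 4.3 and Markov's inequality,
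$$
\Pr\big(r(\mathcal S)=n\big)\le\frac{112\,C_2N\varepsilon^2L_F}{n\,\mathcal C}\le\frac14\qquad\text{if }N\le\frac{c\,\Delta\mathcal C}{\epsilon^4}.
$$
For such $N$, with probability at least $1/2$ the event of Step 3 holds and $y_n$ is still unknown. Then the output satisfies the condition in (12). Therefore $\mathbb E\|\nabla F(\hat x)\|\ge2\epsilon$ on average over $U$, and hence for some fixed $U$. This proves the lower bound.

**The threshold.** Every smallness condition above asks that a fixed positive power of $\epsilon$, times a quantity polynomially bounded in $T$, the normalized constants and their reciprocals, be at most one. This gives the polynomial bound on $1/\epsilon_0$.

Suppose all constants in the assumptions equal one. In the upper bound, $\rho\le C\sqrt T\epsilon$, $\mu\le CT^{4/3}\epsilon^{1/3}$ and $\mathcal R\le CT^{7/3}\epsilon^{4/3}$. In the lower bound, the strongest condition is $T^{3/8}\epsilon^{1/4}\le c/T$. All requirements are then met for $\epsilon\le cT^{-7}$. $\square$

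## K Proof of Corollary 4.5

We compute $\mathcal C$ in the original units. Let $q=\min\{L_f,1/L_f\}$, $s=\sigma L_f^{T-1}$ and $\beta=\max_i\beta_i$. By (2), every $s_i$ equals $s$, and the $\beta_i$ are the numbers $\beta q^j$ for $0\le j<T$. Thus $L_F=\beta T_{\rm eff}$, and it suffices to show that $\mathcal C=\Theta(\beta s^2T_{\rm eff}^3)$.

Within a group, the $\beta_i$ differ by a factor of at most two. So $B_gS_g^2\le2s^2\big(\sum_{i\in I_g}\beta_i^{1/3}\big)^3$. Using $\sum_gX_g^{6/5}\le(\sum_gX_g)^{6/5}$ for $X_g\ge0$, and $q^{j/3}\le q^{\lfloor j/3\rfloor}$, we get
$$
\mathcal C\le2\beta s^2\Big(\sum_{j<T}q^{j/3}\Big)^3\le54\,\beta s^2T_{\rm eff}^3 .
$$

Conversely, let $m$ be the number of indices $0\le j<T$ with $q^j>1/2$. Either $m=T$ or $q^m\le1/2$, and in both cases $T_{\rm eff}\le2m$. These $m$ levels lie in at most two groups, so one group contains at least $m/2$ of them. For that group,
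$$
\mathcal C\ge B_gS_g^2\ge\frac{\beta s^2}{2}\Big(\frac m2\Big)^3\ge\frac{\beta s^2T_{\rm eff}^3}{128}.\qquad\square
$$
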